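\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\summ}{\mathit{sum}}
\newcommand{\iter}{\mathit{iter}}
\newcommand{\lift}[1]{\widehat{#1}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title{Lossy Vector Addition Systems with States and Copies Are Complete for Inductive Linear Arithmetic Loop Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness of Loop Summarization by Lossy Copy VASS}
\institute{}
\maketitle

\begin{abstract}
A loop can be summarized by finding a vector addition system that simulates it and computing the reachability relation of that system. We show that this method is complete for linear integer/rational arithmetic, provided that the system has control states, may copy counters, and has lossy (upper bound) updates. Every inductive summary in this logic is entailed by the summary of one such abstraction. Its counters are linear in the program variables and, in the mixed integer/rational case, their integer parts. In particular, a loop has an exact abstraction if and only if its reflexive transitive closure is definable. Under this notion of abstraction, none of the three features can be dropped. The result rests on a normal form that expresses every transitive relation of linear arithmetic by inclusions among boundedly many orthants. We derive the normal form from Brouwer's fixed point theorem.
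\end{abstract}

\section{Introduction}\label{sec:intro}

A loop summary relates the state before a loop to the state after any number of iterations. Silverman and Kincaid \cite{SK} proposed a predictable way to compute one: find a rational vector addition system with resets that simulates the loop body through a linear map, and pull back its reachability relation. They proved that every loop in linear rational arithmetic has a best abstraction of this kind. Later work has carried the approach to other models and to recursive procedures \cite{PK1,PK2,KZ}.

These guarantees compare one abstraction with another. They do not say how much the model itself loses. The question is sharpest when the system has control states given by predicates. Silverman and Kincaid observe that finer predicates keep improving the abstraction, and so they obtain a best abstraction only after the predicates have been fixed. \emph{What does refinement converge to?}

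There is an obvious ceiling: the relation pulled back from an abstraction is always an inductive summary in linear arithmetic. There is also reason to expect the method to stay far below it. A rational vector addition system has no tests, and its intermediate configurations need not correspond to any program state. The simulation looks only at the current state. A summary, on the other hand, can be any Boolean combination of inequalities and congruences that mix the initial and final states. An invariant of a single state can simply be adopted as a predicate, but a relation between two states cannot.

We prove that the ceiling is attained. The model of \cite{SK} does not attain it, whatever the predicates. It does once we add two familiar features: updates may be upper bounds in place of equations, and a counter may take its bound from another counter. The resulting systems still have no tests, and their reachability relations remain computable in linear arithmetic.

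Our results are the following.
\begin{itemize}
\item Every inductive summary in linear integer/rational arithmetic is entailed by the summary of an abstraction in this model. If it is transitive, it equals such a summary (Theorem~\ref{thm:main}). In the mixed case, counters may use the integer parts of variables.
\item Every transitive relation definable in this logic has a normal form in terms of inclusions between orthants (Theorem~\ref{thm:normal}). This covers all Presburger partial orders and all semilinear partial orders over $\QQ$.
\item A fixed sequence of computable, monotone summarization operators eventually entails each definable inductive summary of each loop (Theorem~\ref{thm:iter}).
\item Control states, copies and lossiness are each necessary under this notion of abstraction (Proposition~\ref{prop:needed}). For integer loops, ordinary integer vector addition systems with states suffice if the notion of simulation is relaxed instead (Proposition~\ref{prop:plain}).
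\end{itemize}
These are results about expressive power. We give no bound on the size of the abstractions, and we do not decide whether a given assertion has an inductive proof.

\subsection{Outline}\label{sec:outline}

Consider a subtractive form of Euclid's algorithm:
\begin{center}
\textbf{while} $x>0\land y>0$ \textbf{do}
\textbf{if} $x\ge y$ \textbf{then} $x:=x-y$ \textbf{else} $(x,y):=(y,x)$.
\end{center}
One inductive summary of this loop is
\[
(x'\le x\land y'\le y)\ \lor\ (x'\le y\land y'\le x).
\]
Each disjunct bounds every new counter by one old counter, so the summary is already a system of the kind that we want. It also has a geometric reading. Associate with a state the two downward quadrants whose corners are $(x,y)$ and $(y,x)$. The summary says that each quadrant of the later state lies in a quadrant of the earlier state. A condition of this shape stays transitive when the corners are replaced by independent counters. Spurious intermediate configurations therefore do no harm.

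We want to give every definable preorder $R$ this shape. Put $X_u=\{z: R(u,z)\}$. Then $R(u,v)$ holds exactly when $X_v\subseteq X_u$. Over $\QQ$, quantifier elimination writes a linear arithmetic set as a union of convex pieces, but inclusion does not hold piece by piece. For example,
\[
\{z_1\ge c-b\}\ \subseteq\ \{z_2\le b\}\cup\{z_1+z_2\ge c\},
\]
although the left side lies in neither half-plane on the right. We could add the left side as a further piece, with a new counter $c-b$. However, new pieces take part in new coverings, and it is not clear that this process ever stops. The integers bring a second difficulty. The lines $z_1+z_2=0$ and $z_1-z_2=1$ cross but share no integer point, so inclusions between sets of integer points need not hold between the underlying polyhedral sets.

We resolve the first difficulty by choosing the pieces topologically. Given a set $X$, we record how far a continuous image of a fixed polytope can be stretched inside $X$ in each facet direction. The record $\lift X$ grows with $X$, it is a union of boundedly many orthants, and Brouwer's theorem shows that it determines $X$. We resolve the second difficulty by replacing a set of integer points, monotonically, with a polyhedral set that agrees with it on a fixed sublattice.

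\section{Background}\label{sec:background}

Linear integer/rational arithmetic (LIRA) is the first-order theory of $(\QQ,+,<,\ZZ)$ with rational constants. Linear rational arithmetic (LRA) omits the predicate $\ZZ$. \emph{Definable} means definable in LIRA. The definable subsets of $\ZZ^n$ are the Presburger sets. A family $(X_y)_y$ is definable if $\{(y,z):z\in X_y\}$ and the index set are definable.

LIRA is decidable, and a formula has the same truth value at a rational point whether it is read over $\QQ$ or over $\RR$ \cite{Weis}. We use three standard consequences of quantifier elimination \cite{Weis,BFL}. Integer parts are taken coordinatewise.
\begin{description}
\item[(F1)] Every definable set is a finite union of sets $\{x:\fl x\in Z,\ x-\fl x\in Q\}$, with $Z$ Presburger and $Q\subseteq[0,1)^n$ definable in LRA.
\item[(F2)] Every definable family of nonempty sets has a definable choice function.
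\item[(F3)] Every definable function is a rational affine function of $(x,\fl x)$ on each part of some finite definable partition of its domain.
\end{description}
Facts (F2) and (F3) also hold within LRA, with no integer parts.

A \textbf{loop} is a definable relation $F\subseteq\Sigma\times\Sigma$, where the state space $\Sigma$ is $\QQ^n$ or $\ZZ^n$. We identify formulas with the relations that they define, and write $F^*$ for the reflexive transitive closure. An \textbf{inductive summary} of $F$ is a definable reflexive relation $I$ on $\Sigma$ such that $I(z,u)$ and $F(u,v)$ imply $I(z,v)$. Every inductive summary contains $F^*$.

\begin{definition}
A \textbf{transformer} on counters $w_1,\dots,w_d$ is a conjunction that contains, for each $i$, at most one constraint
\[
w_i'\le w_j+a\qquad\text{or}\qquad w_i'<w_j+a ,
\]
where $a\in\QQ$, $0\le j\le d$, and $w_0$ stands for $0$. The constraint is an \emph{addition} if $j=i$, a \emph{reset} if $j=0$, and a \emph{copy} otherwise. A \textbf{lossy copy VASS} $\V$ is a finite directed multigraph on a set $P$ of control states, with edges labeled by transformers. Its configurations are the elements of $P\times\QQ^d$. We write $(p,w)\to_\V(q,w')$ if $(w,w')$ satisfies the label of some edge from $p$ to $q$.
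\end{definition}

The $\QQ$-VASRS of \cite{SK} have exact updates $w_i'=w_i+a$ and $w_i'=a$. They embed in this model by keeping one counter for $w_i$ and one for $-w_i$.

Take a nonempty path in $\V$ and a counter $i$. The last edge bounds $i$ by some counter, the previous edge bounds that counter by another, and so on. This sequence is the \emph{thread} of $i$. If the thread meets an unconstrained counter, it yields nothing. Otherwise it ends at $w_0$ or at an initial counter, say $w_j$. It then yields the \emph{thread constraint} $w_i'\le w_j+a$, where $a$ is the sum of the constants on the thread. The inequality is strict if any constraint on the thread is strict. The following lemma adapts \cite{HH,BHMR}.

\begin{lemma}\label{lem:reach}
A nonempty path leads from $w$ to $w'$ if and only if all its thread constraints hold. The relation $\to_\V^*$ is effectively definable.
\end{lemma}

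The proofs of this and all later statements are in Section~\ref{sec:proofs}.

\section{Capturing summaries with vector addition systems}\label{sec:main}

We use the predicate abstractions of \cite[Sect.~4]{SK}, including the improvement made there that the two ends of a run satisfy their predicates.

\begin{definition}\label{def:abs}
An \textbf{abstraction} is a pair $(S,\V)$. Here $\V$ is a lossy copy VASS whose control states are definable predicates that partition $\Sigma$, and $S:\Sigma\to\QQ^d$ is a rational linear function of $(x,\fl x)$. For $u\in\Sigma$, let $[u]\defeq(p,S(u))$, where $p$ is the predicate satisfied by $u$. The pair is an abstraction \textbf{of $F$} if $F(u,v)$ implies $[u]\to_\V[v]$. Its \textbf{summary} is
\[
\summ(S,\V)\defeq\{(u,v):[u]\to_\V^*[v]\}.
\]
\end{definition}

Nothing requires the intermediate configurations of a run to have the form $[u]$. By Lemma~\ref{lem:reach}, the summary of an abstraction of $F$ is an inductive summary of $F$. Our main theorem is the converse.

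\begin{theorem}\label{thm:main}
Let $I$ be an inductive summary of a loop $F$. Then there is an abstraction $(S,\V)$ of $F$, computable from $I$, such that $\summ(S,\V)\subseteq I$, with equality if $I$ is transitive. If $\Sigma=\ZZ^n$, or if $I$ is definable in LRA, then $S$ can be taken linear in $x$ alone.
\end{theorem}

\subsection{A normal form for transitive relations}

An \textbf{orthant} is a product of finitely many factors, each of the form $(-\infty,t]$, $(-\infty,t)$ or $(-\infty,\infty)$. A function with orthant values is definable if the form and the end point of each factor are definable.

\begin{theorem}\label{thm:normal}
A definable relation $R$ on $\Sigma$ is transitive if and only if there are numbers $k$ and $N_0\le N$, and definable functions $B_1,\dots,B_N$ from $\Sigma$ to orthants of $\QQ^k$, such that
\begin{equation}\label{eq:normal}
R(u,v)\iff \bigwedge_{j\le N}\ \bigvee_{j'\le N_0} B_j(v)\subseteq B_{j'}(u).
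\end{equation}
If $R$ is also reflexive, one can take $N_0=N$. If $R$ is definable in LRA, the $B_j$ can be taken definable in LRA.
\end{theorem}

Theorem~\ref{thm:main} follows by using the end points of the orthants as counters. Theorem~\ref{thm:normal} in turn comes from a statement about families of sets. For the rest of this section we read formulas over $\RR$. The objects that we obtain are definable and their required properties are first-order, so the conclusions transfer to $\QQ$.

\begin{definition}
Let $(X_y)$ be a definable family of subsets of $\RR^d$, and let $U\subseteq\RR^d$ be definable. A \textbf{lift} of the family on $U$ consists of a definable map $\rho:U\to\RR^k$ and a definable family $(\lift X_y)$ of subsets of $\RR^k$ such that:
\begin{description}
\item[(L1)] for some $N$, every $\lift X_y$ is a union of at most $N$ orthants;
\item[(L2)] for $z\in U$, we have $z\in X_y$ if and only if $\rho(z)\in\lift X_y$;
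\item[(L3)] $X_y\subseteq X_{y'}$ implies $\lift X_y\subseteq\lift X_{y'}$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:lift}
Every definable family of subsets of $\RR^d$ has a lift on $\RR^d$. A family definable in LRA has a lift definable in LRA.
\end{theorem}

Conditions (L1) and (L2) alone follow easily from quantifier elimination. The substance of the theorem is that (L3) can hold as well.

\subsection{Lifting polyhedral families}\label{sec:poly}

Fix \emph{normals} $a_1,\dots,a_m\in\ZZ^d$, with repetitions allowed. Given \emph{offsets} $\beta\in\RR^m$, the \emph{sign vector} of $z$ lists the signs of the numbers $a_j\cdot z-\beta_j$. A \emph{cell} is a nonempty set consisting of all points with a given sign vector. A definable family is \textbf{polyhedral} if there is one list of normals such that each member is a union of cells for some offsets.

Say that $e$ \emph{conforms} to $w$ if each $a_j\cdot e$ is zero or has the sign of $a_j\cdot w$. The vectors that conform to $w$ form a rational polyhedral cone containing $w$, and only finitely many such cones occur. Collect integer generators of these cones. This gives a finite set $E=-E\subseteq\ZZ^d$ such that every $w\in\RR^d$ is a nonnegative combination of members of $E$ that conform to $w$. We call $E$ a set of \emph{directions} for the normals. If $p'-p=\sum_e\lambda_ee$ is such a conforming combination and $0\le\lambda_e'\le\lambda_e$, then
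\begin{equation}\label{eq:between}
\textstyle a_j\cdot\bigl(p+\sum_e\lambda_e'e\bigr)\text{ lies between }a_j\cdot p\text{ and }a_j\cdot p'\text{ for every }j.
\end{equation}

Let $\Pi\defeq\{\sum_{e\in E}t_ee:0\le t_e\le1\}$. This is a full-dimensional polytope, symmetric about $0$. Let $\Pi_1,\dots,\Pi_k$ be its facets, and $r_1,\dots,r_k\in\ZZ^d$ their outer normals. Put $\rho(z)\defeq(r_1\cdot z,\dots,r_k\cdot z)$. For $X\subseteq\RR^d$, let $\lift X$ be the set of all $s\in\RR^k$ for which there is a continuous piecewise affine map
\begin{equation}\label{eq:witness}
g:\Pi\to X\quad\text{with}\quad r_i\cdot g(\xi)\ge s_i\ \text{ for all } i \text{ and all }\xi\in\Pi_i .
\end{equation}

\begin{example}
For $d=1$ we can take $\Pi=[-1,1]$, $r_1=1$ and $r_2=-1$. Then $s\in\lift X$ says that some path in $X$ joins a point $\ge s_1$ to a point $\le-s_2$. So each maximal interval $[a,b]$ of $X$ contributes the orthant with corner $(b,-a)$, regardless of how $X$ was presented as a union.
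\end{example}

\begin{lemma}\label{lem:poly}
For a polyhedral family $(X_y)$, the map $\rho$ and the sets $\lift X_y$ given by \eqref{eq:witness} form a lift on $\RR^d$. It is definable in LRA if the family is.
\end{lemma}

\subsection{Lifting sets of integer points}\label{sec:int}

A set of integer points is totally disconnected, so it must be filled in before \eqref{eq:witness} is useful. Adding a unit cube to each point is monotone, but it creates staircases with unboundedly many steps. Adding a suitable larger polytope avoids them. For a finite set $A\subseteq\ZZ^d$, an \emph{$A$-polyhedron} is an intersection of finitely many closed half-spaces $a\cdot z\le b$ with $a\in A$.

\begin{lemma}\label{lem:thick}
For every finite $A\subseteq\ZZ^d$ there are a finite $A''\subseteq\ZZ^d$ and a full-dimensional rational polytope $K=-K$ with the following property. For every $A$-polyhedron $C$ and every integer $t\ge1$, the set $(C\cap\ZZ^d)+tK$ is empty or an $A''$-polyhedron.
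\end{lemma}

Thickening the complement of $X$ erases the thin parts of $X$. We recover them by repeating the operation inside affine subspaces of every dimension. Only boundedly many of these subspaces turn out to contribute.

\begin{lemma}\label{lem:int}
For every list of normals there is an integer $\mu\ge1$ with the following property. Let $(X_y)$ be a definable family in which each member is the set of integer points of a union of cells for these normals. Then there is a polyhedral family $(T_y)$ such that $T_y\cap\mu\ZZ^d=X_y\cap\mu\ZZ^d$, and such that $X_y\subseteq X_{y'}$ implies $T_y\subseteq T_{y'}$.
\end{lemma}

Applying Lemmas~\ref{lem:int} and~\ref{lem:poly} on each residue class lifts any definable family of subsets of $\ZZ^d$. Theorem~\ref{thm:lift} is obtained by lifting first the integer parts and then the fractional parts.

\section{Refinement and predictability}\label{sec:refine}

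Theorem~\ref{thm:main} determines when the refinement of abstractions can stop.

\begin{corollary}\label{cor:limit}
Let $F$ be a loop.
\begin{enumerate}
\item Some abstraction of $F$ has summary $F^*$ if and only if $F^*$ is definable.
\item Among the summaries of all abstractions of $F$, over all sets of predicates, there is a strongest one if and only if $F$ has a strongest inductive summary.
\item If $F$ is the step relation of a Petri net and $G\supseteq F^*$ is Presburger, then the summary of some abstraction of $F$ entails $G$.
\end{enumerate}
\end{corollary}

By the first item, one model is exact on every class of loops that can be accelerated in Presburger arithmetic. Examples are octagonal relations \cite{BGI}, guarded affine maps with a finite monoid \cite{FL}, and two-dimensional VASS over the natural numbers \cite{LS}.

\subsection{A monotone hierarchy}

The abstraction in Theorem~\ref{thm:main} is built from $I$, but an analysis does not need to guess $I$. It is enough to compare linear terms across single steps and to chain the comparisons, as in the size-change closure of \cite{LJB}.

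Let $\Phi_\ell$ be the set of affine terms in $(x,\fl x)$ whose coefficients and constant are integers in $[-\ell,\ell]$. The \emph{type} of a state $u$ records the signs of these terms at $u$, and $\fl u$ modulo $\ell!$. The \emph{graph} of a transition $(u,v)$ consists of the types of $u$ and $v$, together with all inequalities
\[
\psi(x')\le\phi(x)\quad\text{and}\quad\psi(x')<\phi(x)\qquad(\phi,\psi\in\Phi_\ell)
\]
that hold at $(u,v)$. Two graphs can be composed if the target type of the first is the source type of the second. The composite keeps the two outer types. It chains inequalities through a common middle term, and the result is strict if either inequality is. Close the set of graphs of transitions of $F$ under composition. Let $\iter_\ell(F)$ be the disjunction of $x'=x$ and of these finitely many graphs, each read as a conjunction.

\begin{theorem}\label{thm:iter}
For each $\ell$, the relation $\iter_\ell(F)$ is a computable inductive summary of $F$, and $F\subseteq G$ implies $\iter_\ell(F)\subseteq\iter_\ell(G)$. For every inductive summary $I$ of $F$, we have $\iter_\ell(F)\subseteq I$ for all sufficiently large $\ell$.
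\end{theorem}

\subsection{Ordinary vector addition systems}

For integer loops, we can keep the machine ordinary and generalize the simulation. A $\ZZ$-VASS has control states and integer counters, and each edge adds a constant vector. We now let a program state correspond to boundedly many configurations, and a step of the loop to a run.

\begin{proposition}\label{prop:plain}
Let $I$ be an inductive summary of a loop $F$ on $\ZZ^n$. There are a $\ZZ$-VASS and Presburger maps $h_1,\dots,h_N$ from $\ZZ^n$ to its configurations such that:
\begin{enumerate}
\item if $F(u,v)$, then for every $j$ there is a $j'$ with $h_j(u)\to^*h_{j'}(v)$;
\item if $h_1(u)\to^*h_j(v)$ for some $j$, then $I(u,v)$.
\end{enumerate}
\end{proposition}

Thus the relation $\bigvee_j h_1(x)\to^*h_j(x')$ lies between $F^*$ and $I$.

\section{Limits}\label{sec:limits}

This section answers two questions.
\begin{itemize}
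\item Would a weaker model suffice in Theorem~\ref{thm:main}?
\item Can monotonicity in Theorem~\ref{thm:iter} be strengthened to robustness under linear simulations, in the sense of Kincaid and Zhu \cite{KZ}?
\end{itemize}
Both answers are negative.

\begin{proposition}\label{prop:needed}
Each of the following loops on $\ZZ$ has a Presburger closure $F^*$, but no abstraction of the indicated kind has summary $F^*$.
\begin{enumerate}
\item The loop $x'>x$, if transformers use equations $w_i'=w_j+a$ in place of inequalities. This case includes all predicate $\QQ$-VASRS.
\item The loop $x'=-x$, if transformers have no copies.
\item The loop ``$x$ is even and $x'=x+1$,'' if there is only one control state.
\end{enumerate}
\end{proposition}

A linear map $S$ is a \emph{simulation} from a relation $F$ to a relation $G$ if $F(u,v)$ implies $G(Su,Sv)$. An operator $\sigma$ on loops is \emph{robust} if every linear simulation from $F$ to $G$ is also one from $\sigma(F)$ to $\sigma(G)$. Monotonicity is the case in which $S$ is the identity.

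\begin{proposition}\label{prop:robust}
Let $\sigma$ be a robust operator that assigns to each LRA loop $F$, in each dimension, a definable relation containing $F^*$. Then $\sigma(x'=2x)=\QQ\times\QQ$.
\end{proposition}

So no such operator finds the inductive summary $x>0\Rightarrow x'>0$ of the doubling loop.

\section{Related work}\label{sec:related}

\paragraph{Best abstractions}
Our setting, including predicates as control states, is that of Silverman and Kincaid \cite{SK}. Pimpalkhare and Kincaid extend best abstractions to mixed arithmetic, lossy updates and recursive procedures \cite{PK1}, and to semilinear sets of translations \cite{PK2}. Kincaid and Zhu \cite{KZ} explain such constructions by a common categorical recipe. These works prove optimality within a class of models. Theorem~\ref{thm:main} compares a class of models with the whole summary logic. We know of no earlier completeness theorem of this kind.

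\paragraph{Counter systems and size-change graphs}
The model is not new. Haase and Halfon \cite{HH} showed that reachability in integer VASS with resets is Presburger. Blondin et al.\ \cite{BHMR} handled copies by reading runs backwards, as we do in Lemma~\ref{lem:reach}. Up to strictness and the value domain, our transformers are the fan-in free difference constraints used in termination and bound analysis \cite{BA,SZV}. The closure in Section~\ref{sec:refine} is that of Lee, Jones and Ben-Amram \cite{LJB}. Heizmann, Jones and Podelski \cite{HJP} showed that this closure yields a transition invariant. Theorem~\ref{thm:iter} is a converse for inductive summaries in linear arithmetic.

\paragraph{Definable orders}
Pakhomov and Zapryagaev \cite{PZ} embed every Presburger \emph{linear} order definably in a lexicographic order. Ramakrishnan \cite{Ram} proves the analogous result for o-minimal groups. For partial orders, Ramakrishnan and Steinhorn \cite{RS} construct definable linear extensions. Theorem~\ref{thm:normal} represents an arbitrary definable transitive relation exactly, including its incomparable pairs.

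\paragraph{Polyhedral geometry}
Definition \eqref{eq:witness} was suggested by the description of polyhedral constructible sheaves by translated cones in the coherent-constructible correspondence \cite{FLTZ}. We use no result from that theory. Our application of Brouwer's theorem is a version of the Poincar\'e--Miranda theorem, proved by the usual projection argument for variational inequalities \cite{HS}. Identities like the one behind Lemma~\ref{lem:thick} are studied under the name of convex normality \cite{HHof}.

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:reach}}

The thread constraints follow from the edge labels by addition. Conversely, suppose that they hold. Choose the intermediate vectors from left to right. Give a constrained counter the value of its bound, less $\varepsilon$ if the bound is strict. Give an unconstrained counter the value $L$. It remains to check the last edge. If a thread yields nothing, the last bound on its counter is absent or grows with $L$. Otherwise that bound is the bound in the thread constraint, less one $\varepsilon$ for each earlier strict constraint on the thread. If there is such an earlier constraint, the thread constraint is strict and leaves room. So small $\varepsilon>0$ and large $L$ suffice.

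For the second claim, build a rational VASS that reads the edges of $\V$ backwards. Its control state stores the current control state of $\V$. For each thread it also stores the current position (in $\{0,\dots,d\}$, or ``unconstrained'') and a strictness bit. Its $i$th counter starts at $0$ and sums the constants on the $i$th thread. After clearing denominators this is a $\ZZ$-VASS. Reachability between two given control states of a $\ZZ$-VASS is effectively Presburger \cite{HH}. Conjoin that formula with the thread constraints, take the disjunction over the final control states, and add the empty path. \qed

\subsection*{Proof of Lemma~\ref{lem:poly}}

By \eqref{eq:witness}, $\lift X$ is downward closed and monotone in $X$. This gives (L3). For $\xi\in\Pi$, let $I(\xi)=\{i:\xi\in\Pi_i\}$.

\medskip\noindent\emph{Step 1: condition (L2).}
If $z\in X$, the constant map shows that $\rho(z)\in\lift X$. Conversely, let $g$ satisfy \eqref{eq:witness} with $s=\rho(z)$. Send $\xi\in\Pi$ to the point of $\Pi$ nearest to $\xi+z-g(\xi)$. This map is continuous, so by Brouwer's theorem it has a fixed point $\xi$. Then $z-g(\xi)$ lies in the normal cone of $\Pi$ at $\xi$. That is, $z-g(\xi)=\sum_{i\in I(\xi)}\nu_ir_i$ with all $\nu_i\ge0$. Hence
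\[
\|z-g(\xi)\|^2=\sum_{i\in I(\xi)}\nu_i\,\bigl(r_i\cdot z-r_i\cdot g(\xi)\bigr)\le0,
\]
and $z=g(\xi)\in X$.

\medskip\noindent\emph{Step 2: cells are directed.}
Let $\xi\in\Pi$, and let $p,p'$ lie in a cell $c$. We claim that some $p''\in c$ satisfies
\[
r_i\cdot p''\ge\max(r_i\cdot p,\ r_i\cdot p')\quad\text{for all }i\in I(\xi).
\]
Write $\xi=\sum t_ee$ with $0\le t_e\le1$. For $i\in I(\xi)$, the point $\xi$ maximizes $r_i$ on $\Pi$. So $r_i\cdot e>0$ forces $t_e=1$, and $r_i\cdot e<0$ forces $t_e=0$. Thus, for a fixed $e$, no two of the numbers $r_i\cdot e$ with $i\in I(\xi)$ have opposite signs. Let $E^+$ be the set of $e$ for which one of them is positive.

Write $p'-p=\sum\lambda_ee$ as a conforming combination, and put $p''=p+\sum_{e\in E^+}\lambda_ee$. By \eqref{eq:between}, $p''\in c$. For $i\in I(\xi)$ we have $r_i\cdot e\ge0$ on $E^+$ and $r_i\cdot e\le0$ off $E^+$. So $r_i\cdot(p''-p)\ge0$ and $r_i\cdot(p'-p'')\le0$, as claimed.

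\medskip\noindent\emph{Step 3: membership in $\lift X$ depends on finite data.}
Let $X$ be a union of cells for offsets $\beta$, and let $s\in\RR^k$. The \emph{profile} of $(X,\beta,s)$ lists the sign vectors of the cells in $X$. For each such cell, it also lists the indices $i$ for which the cell meets $\{z:r_i\cdot z\ge s_i\}$. We claim that if $(X',\beta',s')$ has the same profile and $s\in\lift X$, then $s'\in\lift{X'}$.

Let $g$ satisfy \eqref{eq:witness}. Triangulate $\Pi$ so that $g$ is affine on each simplex. Cut the simplices along the sets $a_j\cdot g=\beta_j$ and triangulate again. Now $g$ maps the relative interior of each simplex $\tau$, of any dimension, into one cell of $X$. Let $\sigma(\tau)$ be its sign vector. If $\tau'$ is a face of $\tau$, then by continuity $\sigma(\tau')$ arises from $\sigma(\tau)$ by setting some entries to zero.

Let $b_\tau$ be the barycenter of $\tau$. The point $g(b_\tau)$ shows that the cell with sign vector $\sigma(\tau)$ meets $\{r_i\cdot z\ge s_i\}$ for each $i\in I(b_\tau)$. The profiles agree, so the cell of $X'$ with the same sign vector meets $\{r_i\cdot z\ge s'_i\}$ for each such $i$. By Step~2, that cell contains a single point $p_\tau$ with $r_i\cdot p_\tau\ge s_i'$ for all $i\in I(b_\tau)$. Define $g'(b_\tau)=p_\tau$, and extend $g'$ affinely over the barycentric subdivision.

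Any $\xi\in\Pi$ is a convex combination, with positive weights, of the barycenters of a chain of simplices $\tau_0\subset\dots\subset\tau_l$. The point $g'(\xi)$ is the same combination of $p_{\tau_0},\dots,p_{\tau_l}$. Its sign vector for $\beta'$ is therefore $\sigma(\tau_l)$, and so $g'(\xi)\in X'$. If $\xi\in\Pi_i$, then all these barycenters lie in $\Pi_i$, because $\Pi_i$ is a face of $\Pi$. Hence $r_i\cdot g'(\xi)\ge s_i'$. This proves the claim.

\medskip\noindent\emph{Step 4: definability and (L1).}
By (F2), choose offsets $\beta(y)$ for $X_y$ definably. There are finitely many profiles. For each, the set of $(y,s)$ such that $(X_y,\beta(y),s)$ has that profile is definable. By Step~3, $\{(y,s):s\in\lift X_y\}$ is a union of some of these sets. If the family is definable in LRA, all of this takes place in LRA.

Now fix $y$. For each of the at most $3^m$ cells, the values $s_i$ for which the cell meets $\{r_i\cdot z\ge s_i\}$ form a downward closed interval. These intervals cut the $i$th axis into at most $3^m+1$ parts. The profile is constant on each product of parts, so $\lift X_y$ is a union of at most $(3^m+1)^k$ boxes. Since $\lift X_y$ is downward closed, it is also the union of their downward closures, which are orthants. \qed

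\subsection*{Proof of Lemma~\ref{lem:thick}}

We use the following theorem \cite[Thm.~17.4]{Sch}. For each rational matrix $M$ there is an integer matrix $M'$ such that, for every $b$, the convex hull of the integer solutions of $Mz\le b$ has the form $\{z:M'z\le b'\}$. Apply it to every subset of $A$. We obtain a finite set $A'$ such that $Q=\mathrm{conv}(C\cap\ZZ^d)$ is an $A'$-polyhedron for every $A$-polyhedron $C$. Let $E$ be a set of directions for $A'$, and put $K=\{\sum_{e\in E}t_ee:0\le t_e\le1\}$. We show that
\begin{equation}\label{eq:thick}
(C\cap\ZZ^d)+K=Q+K .
\end{equation}

The inclusion from left to right is clear. Let $p\in Q+K$. By compactness, there is a representation $p=q+\sum t_ee$, with $q\in Q$ and $0\le t_e\le 1$, that minimizes $\sum t_e$. Let $H$ be the face of $Q$ that has $q$ in its relative interior. If $e$ is parallel to $H$, then $t_e=0$. Otherwise we could move $q$ slightly along $e$ and reduce $t_e$.

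The face $H$ contains an integer point $v$, since $Q$ is a convex hull of integer points. Write $q-v=\sum\lambda_ee$ as a conforming combination. Each normal of a constraint that is tight on $H$ is orthogonal to $q-v$, and hence to every $e$ with $\lambda_e>0$. Those $e$ are therefore parallel to $H$, and have $t_e=0$. By \eqref{eq:between}, the integer point $q'=v+\sum\fl{\lambda_e}e$ lies in $Q$, and thus in $C$. Finally,
\[
\textstyle p=q'+\sum_e(t_e+\lambda_e-\fl{\lambda_e})\,e,
\]
and all the coefficients lie in $[0,1]$. This proves \eqref{eq:thick}.

Adding $(t-1)K$ to both sides gives $(C\cap\ZZ^d)+tK=Q+tK$. This set is a projection of $\{(p,q):q\in Q,\ p-q\in tK\}$, whose constraints have coefficient vectors in a fixed finite set. Fourier--Motzkin elimination of $q$ yields $A''$. \qed

\subsection*{Proof of Lemma~\ref{lem:int}}

\noindent\emph{Step 1: constants.}
Everything chosen in this step depends only on the normals. For $J\subseteq\{1,\dots,m\}$, let $G_J=\{z:a_j\cdot z=0\text{ for all }j\in J\}$. Let $\mathcal W$ be the finite set consisting of $\{0\}$ and all sums of the spaces $G_J$. These spaces are rational, so there is an integer $D\ge1$ with
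\[
D\bigl((V+G)\cap\ZZ^d\bigr)\subseteq(V\cap\ZZ^d)+(G\cap\ZZ^d)\quad\text{for all }V,G\in\mathcal W .
\]
Put $\Lambda_V=D^{\dim V}(V\cap\ZZ^d)$ and $\mu=D^d$. Then $V\cap\mu\ZZ^d\subseteq\Lambda_V$, and
\begin{equation}\label{eq:split}
\Lambda_{V+G}\subseteq\Lambda_V+G\quad\text{whenever }G\not\subseteq V .
\end{equation}

There is a constant $\gamma$ such that, for all $V,G\in\mathcal W$, $w\in V$ and $g\in G$,
\begin{equation}\label{eq:near}
\|w-\lambda\|\le\gamma(1+\|w+g\|)\quad\text{for some }\lambda\in\Lambda_V\cap G .
\end{equation}
Indeed, the linear map $V/(V\cap G)\to\RR^d/G$ is injective, so the distance from $w$ to $V\cap G$ is at most a constant times $\|w+g\|$. Moreover, $\Lambda_V\cap G$ is a lattice of full rank in $V\cap G$.

Next we choose polytopes $K_V\subseteq V$, in order of decreasing dimension. Put $K_{\{0\}}=\{0\}$. For $V\ne\{0\}$, apply Lemma~\ref{lem:thick} in coordinates given by a basis of $\Lambda_V$, with the restrictions of the $\pm a_j$ as the set $A$. Let $K_V$ be an integer multiple of the resulting polytope, large enough that
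\begin{equation}\label{eq:big}
\{w\in V:\|w\|\le\gamma(1+\|w'\|)\}\subseteq K_V
\end{equation}
for all $V'\in\mathcal W$ with $\dim V'>\dim V$ and all $w'\in K_{V'}$. Finally, choose $\theta$ larger than $|a_j\cdot w|$ for all $j$, all $V$ and all $w\in K_V$.

\medskip\noindent\emph{Step 2: the sets $T_y$.}
Write $X=X_y$. For $q\in\mu\ZZ^d$ and $V\in\mathcal W$, put
\[
T(q,V)=\{p\in q+V:\ (p+K_V)\cap(q+\Lambda_V)\subseteq X\}.
\]
Since $V\cap\mu\ZZ^d\subseteq\Lambda_V$, this set depends on $q$ only through $q+V$. Let $T_y$ be the union of all the sets $T(q,V)$. The family $(T_y)$ is definable, and it is monotone in $X_y$.

Let $p\in\mu\ZZ^d$. If $p\in X$, then $p\in T(p,\{0\})$. If $p\in T(q,V)$, then $p\in q+\Lambda_V$, and $p\in X$ because $0\in K_V$. So $T_y$ and $X$ agree on $\mu\ZZ^d$. It remains to prove that $(T_y)$ is polyhedral.

Since $K_V=-K_V$, we have
\[
T(q,V)=(q+V)\setminus\Bigl(\bigl((q+\Lambda_V)\setminus X\bigr)+K_V\Bigr).
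\]
The set $(q+\Lambda_V)\setminus X$ is a union of at most $3^m$ sets $c\cap(q+\Lambda_V)$, where $c$ is a cell. On integer points, the strict inequalities of $c$ can be replaced by weak ones. By Lemma~\ref{lem:thick}, each $T(q,V)$ is therefore a Boolean combination of boundedly many half-spaces whose normals lie in a fixed finite set. It suffices to show that $T_y$ is the union of boundedly many of the $T(q,V)$, with a bound independent of $y$.

\medskip\noindent\emph{Step 3: few affine subspaces contribute.}
Let $\beta$ be offsets for $X$, and let $p\in T_y$. Choose $q$ and $V$ with $p\in T(q,V)$ and $\dim V$ maximal. Put
\[
J=\{j:|a_j\cdot p-\beta_j|\le\theta\},\qquad G=G_J .
\]
We claim that $G\subseteq V$. Suppose not, and put $V'=V+G$. Take any $z'\in(p+K_{V'})\cap(q+\Lambda_{V'})$. By \eqref{eq:split}, $z'=z+g$ with $z\in q+\Lambda_V$ and $g\in G$. The vector $w=z-p$ lies in $V$, and $w+g=z'-p$ lies in $K_{V'}$. Take $\lambda$ from \eqref{eq:near}, and replace $z$ by $z-\lambda$ and $g$ by $g+\lambda$. By \eqref{eq:big}, we now have $z-p\in K_V$. Hence $z\in X$.

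The integer points $z$ and $z'$ have the same sign vector. For $j\in J$ this holds because $a_j\cdot g=0$. For $j\notin J$, both have the same sign as $p$, by the choice of $\theta$. So $z'\in X$. As $z'$ was arbitrary, $p\in T(q,V')$. This contradicts maximality and proves the claim.

Fix an integer basis of each $V^\perp$. By the claim, each basis vector $b$ lies in $G^\perp$, so $b=\sum_{j\in J}\nu_ja_j$. We can fix the coefficients as a function of $V$, $J$ and $b$. Since $b\cdot q=b\cdot p$,
\[
\textstyle\bigl|\,b\cdot q-\sum_{j\in J}\nu_j\beta_j\bigr|\le\theta\sum_{j\in J}|\nu_j| .
\]
The numbers $b\cdot q$ are integers, and together they determine $q+V$. So each of the finitely many pairs $(V,J)$ allows only boundedly many subspaces $q+V$. The corresponding sets $T(q,V)$ cover $T_y$. \qed

\subsection*{Proof of Theorem~\ref{thm:lift}}

A family definable in LRA is polyhedral by quantifier elimination, so Lemma~\ref{lem:poly} proves the second sentence. We prove the first in two steps.

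\medskip\noindent\emph{Step 1: a definable family of subsets of $\ZZ^d$ has a lift on $\ZZ^d$.}
By (F1) and quantifier elimination for Presburger arithmetic, there are a modulus $M$ and a list of normals with the following property. For every $y$ and every $z_0\in\ZZ^d$, the set $\{z\in\ZZ^d:z_0+Mz\in X_y\}$ consists of the integer points of a union of cells. Let $\mu$ be given by Lemma~\ref{lem:int}. For fixed $z_0$, apply that lemma to these sets, lift the resulting family by Lemma~\ref{lem:poly}, and precompose $\rho$ with $z\mapsto(z-z_0)/M$. This gives a lift of $(X_y)$ on $z_0+M\mu\ZZ^d$.

Number the residue classes modulo $M\mu$, and let $(\rho^i,\lift X^i_y)$ be the lift on class $i$. Pad the lifts to a common dimension. Define $\rho(z)=(\rho^i(z),i,-i)$ on class $i$, and
\[
\lift X_y=\bigcup_i\ \lift X_y^i\times(-\infty,i]\times(-\infty,-i].
\]
The last two coordinates single out the class, so (L1)--(L3) hold.

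\medskip\noindent\emph{Step 2: the general case.}
For $\eta\in[0,1)^d$, put $Z_{y,\eta}=\{z\in\ZZ^d:z+\eta\in X_y\}$. By Step~1 this family has a lift $(\rho_1,\lift Z_{y,\eta})$ on $\ZZ^d$. By (F1), there are polyhedral families $(Q^1_y),\dots,(Q^t_y)$ such that, for fixed $y$, the set $Z_{y,\eta}$ depends only on which $Q^j_y$ contain $\eta$. By (L3), the same is true of $\lift Z_{y,\eta}$. The definable family
\[
W_{y,s}=\{\eta\in[0,1)^d:s\in\lift Z_{y,\eta}\}
\]
thus consists of Boolean combinations of the $Q_y^j$ and the cube. It is polyhedral, so it has a lift $(\rho_2,\lift W_{y,s})$. Define
\[
\rho(x)=\bigl(\rho_1(\fl x),\ \rho_2(x-\fl x)\bigr),\qquad
\lift X_y=\{(s,s'):s'\in\lift W_{y,s}\}.
\]
Conditions (L2) and (L3) follow by applying the same conditions to the two lifts in turn.

For (L1), fix $y$. There are at most $2^t$ distinct sets $\lift Z_{y,\eta}$. Let $\Delta(s)$ be the intersection of those that contain $s$, or the whole space if none does. Then $s\in\Delta(s)$. If $\tilde s\in\Delta(s)$, then $W_{y,s}\subseteq W_{y,\tilde s}$, and hence $\lift W_{y,s}\subseteq\lift W_{y,\tilde s}$. Therefore
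\[
\lift X_y=\bigcup_s\ \Delta(s)\times\lift W_{y,s}.
\]
A term of this union depends only on which sets $\lift Z_{y,\eta}$ contain $s$, so there are at most $2^{2^t}$ distinct terms. Finite intersections and products of orthants are orthants. Each term is thus a union of boundedly many orthants. \qed

\subsection*{Proof of Theorem~\ref{thm:normal}}

A relation of the form \eqref{eq:normal} is transitive, since $N_0\le N$ and inclusions compose.

Conversely, let $R$ be transitive. Put $X_{u,0}=\{z:R(u,z)\}$ and $X_{u,1}=X_{u,0}\cup\{u\}$, and lift these sets as one family by Theorem~\ref{thm:lift}. We may assume that no lifted set is empty. To arrange this, append the coordinate $0$ to $\rho$, and replace $\lift X$ by $(\lift X\times(-\infty,0])\cup(\QQ^k\times(-\infty,-1])$. By transitivity, (L2) and (L3),
\[
R(u,v)\iff X_{v,1}\subseteq X_{u,0}\iff\lift X_{v,1}\subseteq\lift X_{u,0}.
\]
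By (L1) and (F2), choose definable orthants $B_1(u),\dots,B_{N_0}(u)$ with union $\lift X_{u,0}$, and $B_{N_0+1}(u),\dots,B_N(u)$ with union $\lift X_{u,1}$. Repetitions are allowed. Since $\lift X_{u,0}\subseteq\lift X_{u,1}$, the union of all $N$ orthants is $\lift X_{u,1}$. If $R$ is reflexive, the two lifted sets are equal and the second list can be omitted.

Finally, an orthant $B$ that lies in a finite union of orthants lies in one of them. Otherwise, choose for each of them a point of $B$ outside it. The coordinatewise maximum of these points lies in $B$ and in none of the others. This gives \eqref{eq:normal}. If $R$ is definable in LRA, every step stays in LRA. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Define $R(u,v)$ by $\forall z\in\Sigma.\ I(z,u)\Rightarrow I(z,v)$. This is a definable preorder. Inductiveness gives $F\subseteq R$, and taking $z=u$ gives $R\subseteq I$. If $I$ is transitive, then $R=I$. So it suffices to find an abstraction of $R$ whose summary is $R$.

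Take $B_1,\dots,B_N$ from Theorem~\ref{thm:normal}, with $N_0=N$. By (F3), there is a finite definable partition $P$ of $\Sigma$ with the following property. On each $p\in P$, the $i$th factor of $B_j(x)$ has a fixed form, and if it is bounded above, its end point is
\[
f_{p,j,i}(x)=S_{p,j,i}(x)+c_{p,j,i},
\]
where $S_{p,j,i}$ is linear in $(x,\fl x)$ and $c_{p,j,i}\in\QQ$. Integer parts are not needed in LRA or on $\ZZ^n$. Introduce a counter $w_{p,j,i}$ for each of these end points, and let $S$ have the components $S_{p,j,i}$.

For an \emph{arbitrary} configuration $(p,w)$, let $B_j(p,w)$ be the orthant whose factors have the forms prescribed by $p$ and the end points $w_{p,j,i}+c_{p,j,i}$. Then $B_j([u])=B_j(u)$. For $p,q\in P$ and a map $\pi$ from $\{1,\dots,N\}$ to itself, consider the condition
\begin{equation}\label{eq:edge}
B_j(q,w')\subseteq B_{\pi(j)}(p,w)\quad\text{for all }j .
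\end{equation}
We examine it one factor at a time. If the factor on the right is the whole line, there is no constraint. If only the factor on the left is the whole line, the condition is unsatisfiable. In the remaining case it says
\[
w'_{q,j,i}+c_{q,j,i}\ \le\ w_{p,\pi(j),i}+c_{p,\pi(j),i},
\]
with a strict inequality when the left factor is closed and the right factor is open. Each primed counter occurs in at most one constraint. So \eqref{eq:edge} is either unsatisfiable or a transformer. In the second case, add an edge from $p$ to $q$ with this label. This defines $\V$.

By construction, $(p,w)\to_\V(q,w')$ holds if and only if every $B_j(q,w')$ lies in some $B_{j'}(p,w)$. This relation is reflexive and transitive on the set of all configurations. Hence
\[
[u]\to_\V^*[v]\iff[u]\to_\V[v]\iff R(u,v),
\]
as required.

To compute such an abstraction, enumerate all abstractions, using only linear maps $S$ in the two special cases. Test whether each is an abstraction of $R$ with summary $R$. The test is decidable by Lemma~\ref{lem:reach}, and we have shown that it eventually succeeds. \qed

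\subsection*{Proof of Corollary~\ref{cor:limit}}

Every summary of an abstraction of $F$ is an inductive summary. By Theorem~\ref{thm:main}, every inductive summary contains the summary of an abstraction. This gives the second item. It also gives the first, because $F^*$ is an inductive summary exactly when it is definable.

For the third item we use Leroux's theorem \cite{Ler}: if no marking in a Presburger set $Y$ is reachable from a Presburger set $X$, then some Presburger set contains $X$, avoids $Y$ and is closed under steps. Add $n$ places that no transition touches, and write markings as pairs $(z,u)$, with $z$ on the new places. Take $X$ to be the diagonal and $Y$ the complement of $G$. The resulting set, together with the identity on $\ZZ^n$, is an inductive summary contained in $G$. Now apply Theorem~\ref{thm:main}. \qed

\subsection*{Proof of Theorem~\ref{thm:iter}}

There are finitely many graphs, and it is decidable which are graphs of transitions of $F$. So $\iter_\ell(F)$ is computable. It contains $F$ and the identity. If $(u,v)$ satisfies one graph and $(v,v')$ another, then the two can be composed and $(u,v')$ satisfies the composite. So $\iter_\ell(F)$ is transitive, and hence an inductive summary. Enlarging $F$ can only add graphs, which gives monotonicity.

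Given $I$, take the abstraction constructed in the proof of Theorem~\ref{thm:main}. After scaling by a common denominator, all the terms $f_{p,j,i}$ have integer coefficients. For all large $\ell$ they belong to $\Phi_\ell$. Also, for all large $\ell$, each $p\in P$ is a union of types, by (F1) and quantifier elimination.

Let $(u,v)$ satisfy the composite of the graphs of transitions $(u_1,v_1),\dots,(u_t,v_t)$ of $F$. The states $v_h$ and $u_{h+1}$ have the same type, and so satisfy the same predicate. The edges of $\V$ that simulate these transitions therefore form a path, from the predicate of $u$ to the predicate of $v$. Each constraint on the $h$th edge compares two of the terms $f_{p,j,i}$ and holds at $(u_h,v_h)$. It thus belongs to the $h$th graph. Consequently the composite entails every thread constraint of the path for $(S(u),S(v))$. By Lemma~\ref{lem:reach}, $[u]\to_\V^*[v]$, and so $I(u,v)$. The disjunct $x'=x$ also entails $I$. \qed

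\subsection*{Proof of Proposition~\ref{prop:plain}}

Lift the family $X_u=\{z:I(z,u)\}$. By (F3), we may scale the lift so that $\rho(\ZZ^n)\subseteq\ZZ^k$. Since $u\in X_u$, we can write $\lift X_u=B_1(u)\cup\dots\cup B_N(u)$ definably, with $\rho(u)\in B_1(u)$.

Consider the $\ZZ$-VASS with $k$ counters whose control states are the sets $J\subseteq\{1,\dots,k\}$. In state $J$ it may increment any counter, decrement a counter in $J$, or move to a superset of $J$. Let the configuration $(J,w)$ denote the set $\{s\in\ZZ^k:s_i\le w_i\text{ for all }i\notin J\}$. One configuration reaches another exactly when the set denoted by the first is contained in the set denoted by the second. Let $h_j(u)$ be the configuration that denotes $B_j(u)\cap\ZZ^k$ and has $w_i=0$ for $i\in J$.

If $F(u,v)$, then $X_u\subseteq X_v$ and so $\lift X_u\subseteq\lift X_v$. As in the proof of Theorem~\ref{thm:normal}, each $B_j(u)$ lies in some $B_{j'}(v)$. This gives the first claim. If $h_1(u)\to^*h_j(v)$, then $\rho(u)\in B_j(v)\subseteq\lift X_v$. By (L2), $u\in X_v$, which is the second claim. \qed

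\subsection*{Proof of Proposition~\ref{prop:needed}}

The closures are, in order, $x'\ge x$, then $x'=\pm x$, and then $F$ together with the identity. Fix an abstraction of the indicated kind. Write its $i$th counter as $s_ix$, and put $s_0=0$.

1. Some predicate $p$ is unbounded above. Choose $u_0<u$ in $p$. Only finitely many $v$ satisfy one of the equations $s_iv=s_ju+a$ that come from the edge labels and have $s_i\ne0$. So, for large $v\in p$, the edge that simulates $(u,v)$ constrains only counters with $s_i=0$. The same edge leads from $[u]$ to $[u_0]$, but $(u,u_0)\notin F^*$.

2. Choose a large $u>0$ such that $-u$ lies in a predicate that is unbounded below, and choose $v<-u$ in that predicate. If $s_i<0$, then $-s_iu$ exceeds both $a$ and $s_iu+a$ for every constant $a$ in the edge labels. So the edge that simulates $(u,-u)$ constrains only counters with $s_i\ge0$. For these we have $s_iv\le-s_iu$. The edge therefore leads from $[u]$ to $[v]$, but $(u,v)\notin F^*$.

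3. Two transitions $(u,u+1)$ and $(v,v+1)$, with $u<v$ both even, are simulated by the same edge. Its label is a convex condition, so the edge also leads from $[u+1]$ to $[u+2]$. But $(u+1,u+2)\notin F^*$. \qed

\subsection*{Proof of Proposition~\ref{prop:robust}}

Let $F$ be the loop $x'=2x$ on $\QQ^2$. Every linear map $\QQ^2\to\QQ$ is a simulation from $F$ to the doubling loop on $\QQ$. It suffices to show that $\sigma(F)$ contains a linearly independent pair $(u,v)$, because such a pair can be mapped to any pair of rationals.

Suppose instead that $\det(u,v)=0$ throughout $\sigma(F)$. By (F1), the set $\sigma(F)\cap[0,1)^4$ is a finite union of relatively open rational polyhedra. The determinant vanishes on the affine hull of each. It is an irreducible quadratic polynomial, so these hulls have dimension at most $2$. But $\sigma(F)$ contains the infinitely many planes $v=2^ju$, and each of them meets $[0,1)^4$ in a two-dimensional set. Finitely many planes cannot cover these sets. \qed

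\end{document}
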